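# A Short Convergence Proof for SINR Metric-Based Power Allocation in Multihop Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the distributed algorithm of Ramamonjison, Tran, Sakaguchi and Araki for maximizing the minimum weighted signal-to-interference-plus-noise ratio (SINR). We assume positive noise, a positive feasible starting point, and one linear power constraint per node on that node's own outgoing links. Two short inequalities show that the minimum weighted SINR never decreases and that the powers converge to an optimal allocation. If the network is connected by interference and the minimum becomes constant after finitely many iterations, then the optimal allocation has already been reached. This recovers their convergence theorem, and it also covers runs that never terminate. The proof uses only the convergence of bounded monotone sequences. Examples show that neither the restriction on the constraints nor, for the finite-time statement, the connectivity can be dropped.**

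## I. Introduction

When the links of a multihop network share one frequency band, the weakest link limits the end-to-end rate. It is therefore natural to maximize the minimum weighted SINR, preferably with little signaling between the nodes.

For fixed SINR targets, distributed power control goes back to Foschini and Miljanic [1] and Yates [2]. The max-min allocation under several linear constraints was characterized in [3]. It can be computed by a fixed-point iteration that rescales the powers at every step so that some constraint is tight. The convergence of that iteration is usually derived from nonlinear Perron–Frobenius theory or contraction arguments [4]–[7].

Ramamonjison *et al.* [8] proposed a different update, in which the nodes share only the minimum of an *SINR metric*. It extends the per-link scheme of [9] to nodes with several outgoing links. Its iterates may leave every constraint slack, so the results on the rescaled iteration do not apply directly. The main theorem of [8], Theorem 2 there, states that the minimum weighted SINR is monotone and that the allocation is optimal once this minimum has settled at a constant value. Its proof analyzes the case of equality between two successive SINRs, and it relies on auxiliary statements whose proofs are omitted. We know of no other analysis of this update.

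This work gives a shorter route. Consider the gap between the minimum metric and the minimum weighted SINR. In one iteration, the minimum SINR rises by at least a fixed multiple of this gap, while each power rises by at most a fixed multiple of it. Hence the powers, corrected by a multiple of the minimum SINR, form a monotone sequence, and its limit is optimal. We do not need to track the worst link, to assume that the iteration terminates, or to know beforehand that an optimum exists.

Two conditions that are implicit in [8] are made explicit here. Each node's constraint involves only its own links, and the finite-time statement requires a network connected by interference. The algorithm is that of [8], and Theorem 1 below is known. Our contribution is the proof of Theorem 2.

Section II states the model, and Section III contains the entire proof. Section IV extends it to adaptive receive weights. Section V gives three exact examples.

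## II. Network Model and Problem Formulation

There are $L$ links. Link $l$ originates at node $t_l$ and has power $p_l$ and priority $\Gamma_l>0$. For fixed unit-norm transmit and receive weights, the effective gains are $G_{l,k}=|\mathbf r_l^\dagger\mathbf H_{l,k}\mathbf t_k|^2$. We assume $G_{l,l}>0$ and a noise power $\sigma^2>0$. The weighted SINR of link $l$ is

$$
\gamma_l(\mathbf p)=\frac{\mathrm{SINR}_l}{\Gamma_l}=\frac{p_l}{f_l(\mathbf p)},\qquad \mathbf f(\mathbf p)=\mathbf A\mathbf p+\mathbf b, \tag{1}
$$

where $A_{l,k}=\Gamma_lG_{l,k}/G_{l,l}\ge0$ for $k\ne l$, $A_{l,l}=0$, and $b_l=\Gamma_l\sigma^2/G_{l,l}>0$. Vector inequalities are componentwise. With $\gamma_{\min}=\min_l\gamma_l$, we have

$$
\gamma_{\min}(\mathbf p)\,\mathbf f(\mathbf p)\le\mathbf p. \tag{2}
$$

We say that link $k$ *interferes with* link $l$ if $A_{l,k}>0$. The network is *connected* if this directed relation leads from every link to every other link. This holds, for instance, when all cross gains are positive.

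Each transmit node $t$ has a budget $P_t>0$ and a weight vector $\mathbf w_t$, with $w_{t,k}>0$ if $t_k=t$ and $w_{t,k}=0$ otherwise. Other weights are treated in the Remark of Section III. The *load* seen by link $l$ is

$$
\rho_l(\mathbf p)=\mathbf w_{t_l}^{\mathsf T}\mathbf p/P_{t_l}.
$$

An allocation $\mathbf p\ge\mathbf 0$ is *feasible* if all loads are at most $1$. The feasible set is closed and bounded, and the problem is

$$
(\mathcal P)\quad
\begin{cases}
\underset{\mathbf p\ge\mathbf 0}{\text{maximize}} & \gamma_{\min}(\mathbf p)\\
\text{subject to} & \rho_l(\mathbf p)\le1,\quad l=1,\dots,L.
\end{cases}
$$

## III. Power Allocation Problem

### A. SINR metric-based power allocation algorithm

In our notation, the algorithm of [8] reads as follows.

**Algorithm 1: Weighted SINR balancing**

Start from a feasible $\mathbf p^{(0)}>\mathbf 0$. For $n=0,1,\dots$:

1) The nodes share the minimum SINR metric
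$$
M_n=\min_l\frac{\gamma_l(\mathbf p^{(n)})}{\rho_l(\mathbf p^{(n)})}. \tag{3}
$$

2) Each link sets $p_l^{(n+1)}=M_n\,p_l^{(n)}/\gamma_l(\mathbf p^{(n)})$, that is,
$$
\mathbf p^{(n+1)}=M_n\,\mathbf f(\mathbf p^{(n)}). \tag{4}
$$

All iterates are positive. We write $m_n=\gamma_{\min}(\mathbf p^{(n)})$.

### B. Convergence analysis and optimality

We first recall the optimality conditions (see [3] and [8, Theorem 1]). For completeness, we prove them by the standard ratio comparison, as used in [2].

**Theorem 1.** *Let $\mathbf p^\star$ be feasible and satisfy:*

*(C1) all weighted SINRs are equal, i.e. $\mathbf p^\star=\gamma^\star\mathbf f(\mathbf p^\star)$ for some $\gamma^\star>0$;*

*(C2) some node is at full power, i.e. $\max_l\rho_l(\mathbf p^\star)=1$.*

*Then $\mathbf p^\star$ solves $(\mathcal P)$. If the network is connected, it is the only solution.*

*Proof:* Let $\mathbf q$ be feasible with $\gamma_{\min}(\mathbf q)\ge\gamma^\star$, and let $\lambda=\min_k q_k/p_k^\star$ be attained at $l$. If $\lambda<1$, then (2) and $b_l>0$ give the contradiction

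$$
q_l\ge\gamma^\star f_l(\lambda\mathbf p^\star)>\lambda\gamma^\star f_l(\mathbf p^\star)=q_l.
$$

So $\mathbf q\ge\mathbf p^\star$, and (C2) forces $q_j=p_j^\star$ for some link $j$. For any such $j$,

$$
q_j\ge\gamma_{\min}(\mathbf q)f_j(\mathbf q)\ge\gamma^\star f_j(\mathbf p^\star)=q_j.
$$

Hence $\gamma_{\min}(\mathbf q)=\gamma^\star$, which proves optimality. Also $f_j(\mathbf q)=f_j(\mathbf p^\star)$, so $q_k=p_k^\star$ for every $k$ that interferes with $j$. In a connected network, this equality spreads to all links. ■

The next fact is stated in [8] without proof.

**Lemma 1.** *Every iterate is feasible, and $M_n\ge m_n$.*

*Proof:* For each link $k$ of a node $t$, (3) gives

$$
p_k^{(n+1)}\le \frac{p_k^{(n)}}{\rho_k(\mathbf p^{(n)})}=\frac{P_t\,p_k^{(n)}}{\mathbf w_t^{\mathsf T}\mathbf p^{(n)}}.
$$

Multiplying by $w_{t,k}$ and summing yields $\mathbf w_t^{\mathsf T}\mathbf p^{(n+1)}\le P_t$. Since all loads are at most $1$, (3) gives $M_n\ge m_n$. ■

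We now prove the main result.

**Theorem 2.** *Under the assumptions of Section II, Algorithm 1 has the following properties.*

1) *The minimum weighted SINR is monotone: $m_{n+1}\ge m_n$ for all $n$.*
2) *The powers converge to an allocation $\mathbf p^\star$ satisfying (C1) and (C2), and $m_n$ converges to the optimal value $\gamma^\star$ of $(\mathcal P)$.*
3) *If the network is connected and $m_n$ is constant for $n\ge N$, then $\mathbf p^{(n)}=\mathbf p^\star$ for all $n\ge N$.*

*Proof:* Fix $K$ such that $\mathbf f\le K\mathbf b$ on the feasible set. Write $\mathbf p,m,M$ for the quantities at iteration $n$, and $\mathbf p',m'$ for those at iteration $n+1$. By (2) and (4), $M\mathbf p\ge m\mathbf p'$. Therefore

$$
\mathbf p'=M\mathbf A\mathbf p+M\mathbf b\ \ge\ m\,\mathbf f(\mathbf p')+(M-m)\,\mathbf b. \tag{5}
$$

Divide the $l$-th component by $f_l(\mathbf p')$ and use $M\ge m$. This gives the first inequality,

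$$
m'-m\ \ge\ (M-m)/K\ \ge\ 0, \tag{6}
$$

which proves 1). The second inequality follows from (2), (4) and (6):

$$
\mathbf p'-\mathbf p\ \le\ (M-m)\,\mathbf f(\mathbf p)\ \le\ K^2(m'-m)\,\mathbf b. \tag{7}
$$

Thus $m_n$ is nondecreasing and $\mathbf p^{(n)}-K^2m_n\mathbf b$ is nonincreasing. Both sequences are bounded, because the iterates are feasible and $m_n\le p_1^{(n)}/b_1$. Hence $m_n\to\gamma^\star>0$ and $\mathbf p^{(n)}\to\mathbf p^\star$ for some feasible $\mathbf p^\star$. By (6), $M_n\to\gamma^\star$ as well.

In the limit, (4) becomes (C1), so $\mathbf p^\star>\mathbf 0$. Then (3) becomes $\gamma^\star=\gamma^\star/\max_l\rho_l(\mathbf p^\star)$, which is (C2). Theorem 1 now gives 2). In case 3), $m_n=\gamma^\star$ for $n\ge N$, so $\mathbf p^{(n)}$ solves $(\mathcal P)$ and equals $\mathbf p^\star$ by uniqueness. ■

Parts 1) and 3) are Theorem 2 of [8]. Part 2) gives the convergence to the optimal value that is announced there. It also shows that (C1) and (C2) can be met, so in a connected network they are necessary as well as sufficient for optimality.

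Two familiar ideas appear in the proof. The noise term provides the gain in (5), as it provides the contraction in [4]. Absorbing summable increases into a monotone sequence, as in (7), is the device behind quasi-Fejér arguments [10].

**Remark (other starting points and weights).** Lemma 1 makes $\mathbf p^{(1)}$ feasible for every $\mathbf p^{(0)}>\mathbf 0$. After an infeasible start, Theorem 2 therefore holds from $n=1$.

Now let the $\mathbf w_t$ be arbitrary nonzero nonnegative vectors. Theorem 1 is unaffected. The proof of Theorem 2 needs only that the iterates be feasible and bounded, with $K$ chosen for the iterates.

- *Boundedness* follows from feasibility if every link has positive weight in some constraint. It also follows from feasibility in a connected network. Indeed, (5) alone gives $m_n\ge m_0$, so $p_l^{(n)}\ge m_0A_{l,k}p_k^{(n)}$, and a bound on one link passes to those interfering with it.
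- *Feasibility* holds by Lemma 1 whenever each $\mathbf w_t$ vanishes outside the links of $t$. Otherwise it can fail, and so can monotonicity (Example 3).
- *Overlapping constraints* can be handled by a small change, provided every link has positive weight in some constraint. Redefine $\rho_l(\mathbf p)=\max\{\mathbf w_t^{\mathsf T}\mathbf p/P_t: w_{t,l}>0\}$. Then $\rho_k(\mathbf p)\ge\mathbf w_t^{\mathsf T}\mathbf p/P_t$ whenever $w_{t,k}>0$. This is all that Lemma 1 uses, so Theorem 2 holds for the modified algorithm.

## IV. Joint Power Allocation and Receive Weight Optimization

The same proof applies when the receivers adapt. For the rescaled iteration, joint optimization of this kind is known; see [11].

**Corollary 1.** *Keep the constraints of Section II, and fix transmit weights with $\mathbf h_l=\mathbf H_{l,l}\mathbf t_l\ne\mathbf 0$. Let every receiver switch to its MMSE filter before each iteration of Algorithm 1. Then $m_n$ is nondecreasing and converges to the maximum of the minimum weighted SINR over powers and receive weights. The powers converge to an allocation that attains this maximum.*

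*Proof:* The MMSE filter maximizes the SINR of its link. The iteration is therefore (3)–(4) with

$$
f_l(\mathbf p)=\min_{\|\mathbf r_l\|=1}\frac{\Gamma_l\big(\sum_{k\ne l}G_{l,k}p_k+\sigma^2\big)}{G_{l,l}}=\frac{\Gamma_l}{\mathbf h_l^\dagger\boldsymbol\Omega_l(\mathbf p)^{-1}\mathbf h_l},
$$

where $\boldsymbol\Omega_l$ is the interference-plus-noise covariance matrix. This function is continuous, and $\mathbf b=\mathbf f(\mathbf 0)>\mathbf 0$. As a minimum of nondecreasing affine functions, it is nondecreasing and concave. Hence

$$
\mathbf f(\lambda\mathbf x)\ge\lambda\mathbf f(\mathbf x)+(1-\lambda)\mathbf b,\qquad 0\le\lambda\le1.
$$

This gives the strict inequality in the proof of Theorem 1. With $\lambda=m/M$ and $\mathbf x=\mathbf p'$, it also gives the inequality in (5), since $\mathbf p\ge\lambda\mathbf p'$. The proofs of optimality and of parts 1) and 2) use the affine form of $\mathbf f$ nowhere else. ■

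We make no claim about the optimization of the transmit weights, which is heuristic in [8].

## V. Numerical Examples

In each example, every link has its own node and starts at $p_l^{(0)}=P_l$, as in [8]. The first two examples use the constraints $p_l\le P_l$.

*Example 1 (one repeated value is not convergence).* Let $\mathbf f(\mathbf p)=(p_2+1,\ p_1+1)$ and $(P_1,P_2)=(1,2)$. The iteration keeps $p_1=1$ and maps $p_2$ to $2/(1+p_2)$:

| $n$ | $p_2^{(n)}$ | $\gamma_1$ | $\gamma_2$ | $m_n$ |
|---|---|---|---|---|
| 0 | 2 | 1/3 | 1 | 1/3 |
| 1 | 2/3 | 3/5 | 1/3 | 1/3 |
| 2 | 6/5 | 5/11 | 3/5 | 5/11 |

Here $m_1=m_0$, although $\gamma^\star=1/2$. The calculation in [8] starts from one such equality and takes the same link to be worst at both iterations, which fails in this example. The hypothesis of that theorem must thus be read as in part 3): the minimum stays constant. Moreover, $p_2^{(n)}$ never equals its limit $1$, so only part 2) establishes convergence for this run.

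*Example 2 (part 3 needs connectivity).* Let $\mathbf f(\mathbf p)=\big(1,\ (p_3+1)/2,\ (p_2+1)/2\big)$, with budgets $(1,2,2)$. Then $M_n=m_n=1$ and $\mathbf p^{(n)}=(1,\ 1+2^{-n},\ 1+2^{-n})$. The minimum is constant from the start, but $\gamma_2>\gamma_1$ at every iteration. Condition (C1) holds only in the limit.

*Example 3 (weights on another node's links).* Let $\mathbf f\equiv(1,1)$, $\mathbf w_1=(1/2,\,0)$, $\mathbf w_2=(1,\,1/2)$ and $(P_1,P_2)=(1,2)$. From the feasible point $(1,2)$, the unmodified algorithm moves to the infeasible point $(2,2)$ and then to $(4/3,\,4/3)$. Hence $m_2=4/3<2=m_1$. By continuity, this decrease persists for small positive cross gains.

## VI. Conclusion

We gave a self-contained convergence proof for SINR metric-based power allocation when each node constrains its own links. Inequalities (6) and (7) produce two monotone sequences, and their limits yield the optimality conditions. The argument recovers the theorem of [8] for connected networks, proves asymptotic optimality without connectivity, and carries over to MMSE receivers with fixed transmit weights.

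## References

[1] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, pp. 641–646, 1993.

[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, pp. 1341–1347, 1995.

[3] S. Stańczak, M. Kaliszan, N. Bambos, and M. Wiczanowski, "A characterization of max-min SIR-balanced power allocation with applications," arXiv:0901.0824, 2009.

[4] U. Krause, "Perron's stability theorem for non-linear mappings," *J. Math. Econ.*, vol. 15, no. 3, pp. 275–282, 1986.

[5] C. J. Nuzman, "Contraction approach to power control, with non-monotonic applications," *IEEE GLOBECOM*, 2007.

[6] C. W. Tan, "Wireless network optimization by Perron–Frobenius theory," *Foundations and Trends in Networking*, vol. 9, no. 2–3, pp. 107–218, 2014.

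[7] R. L. G. Cavalcante, N. Ul Ain, L. Miretti, and S. Stańczak, "Beyond the use-and-then-forget (UatF) bound: Fixed point algorithms for statistical max-min power control," arXiv:2510.11582, 2025.

[8] R. Ramamonjison, G. K. Tran, K. Sakaguchi, and K. Araki, "Distributed optimization of transceiver weights in MIMO two-way multihop networks," Tokyo Institute of Technology.

[9] P. Sadeghi and M. Soleymani, "An autonomous power control for achieving the maximum uniform SIR in wireless networks," *IEEE Commun. Lett.*, vol. 14, no. 2, pp. 166–168, 2010.

[10] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, pp. 115–152.

[11] L. Miretti, R. L. G. Cavalcante, and S. Stańczak, "Two-timescale joint power control and beamforming design with applications to cell-free massive MIMO," arXiv:2312.02080, 2023.
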